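# Unbiased Dimension Reduction Beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kahalé's randomized dimension reduction algorithm estimates the mean of a function $f$ of $d$ independent inputs by redrawing the important inputs more often than the others. Under suitable conditions it reaches variance $\epsilon^2$ in $O(d+\epsilon^{-2})$ time. Written in the Walsh basis, its running time bound charges $a^2/\epsilon^2$ to a coefficient of size $a$. We construct an unbiased estimator that, up to an absolute constant, lowers this charge to $\ln(1+a^2/\epsilon^2)$ for every square-integrable $f$. The new bound is never of larger order than the original one, and is $o(\epsilon^{-2})$ for each $f$. The logarithm is unavoidable. For the time-varying queue with deterministic service studied by Kahalé, the running time becomes $O(d+\epsilon^{-p})$ with $p<2$. This answers his question on combining dimension reduction with Quasi-Monte Carlo.

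## 1 Introduction

Many simulation problems concern the state of a Markov chain after a large number $d$ of steps. Examples are the backlog of a queue at closing time and the volatility of an asset at a distant date. Each path costs about $d$ operations, although the final state is often determined mostly by the last few steps.

This paper studies the estimation of $\mu=E(f(U))$, where $U=(U_1,\dots,U_d)$ has independent components of decreasing importance and $f(U)$ is square-integrable. Kahalé (2020) introduced the randomized dimension reduction (RDR) algorithm for this problem. His main theorem bounds its variance in terms of

$$C(i)=\operatorname{Var}\big(E(f(U)\mid U_{i+1},\dots,U_d)\big),$$

and yields variance $\epsilon^2$ in $O(d+\epsilon^{-2})$ time when $C(i)$ decays fast enough. Kahalé (2021) obtains related bounds for multilevel Monte Carlo, and Kahalé (2023) applies RDR to Gaussian vectors. These methods converge at the Monte Carlo rate. The conclusion of Kahalé (2020) asks for a provably efficient combination of RDR with Quasi-Monte Carlo (QMC).

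Point sets whose later coordinates take few distinct values also appear in the QMC literature. Dick et al. (2023) and Anupindi and Kritzer (2024) use such reduced point sets to speed up matrix products, and bound their worst-case errors, discrepancies or quality parameters. Among randomized QMC methods, scrambled nets are unbiased and have variance $o(1/n)$ with $n$ points (Owen 1997). Medians of randomized rules reach high convergence rates without knowledge of the smoothness (Goda and L'Ecuyer 2022, Pan and Owen 2022, Goda and Krieg 2024, Pan 2024). Pan (2025) and Ye, Zhu and Pan (2026) prove dimension-independent bounds of this type. These randomized rules generate all $d$ coordinates of every point, and the medians are biased in general.

Our method starts from a random digital net with the same repetition pattern as the deterministic version of RDR. Most such nets integrate all the large Walsh components of $f$ exactly, and the few that do not are responsible for much of the variance. Taking medians removes their effect but introduces a bias. We cancel this bias by a sequential procedure that does additional work only after seeing an outlier. The resulting estimator has the following properties.

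1. It is unbiased for every square-integrable $f$ and every choice of its parameters.
2. Its running time obeys the bound of Kahalé (2020), with each term $a^2/\epsilon^2$ replaced by $\ln(1+a^2/\epsilon^2)$, up to an absolute constant. No smoothness is assumed.
3. The order of this logarithmic charge is optimal. Moreover, no algorithm improves on the order of the original bound if only upper bounds on the $C(i)$'s are assumed.

Several ingredients are borrowed. Our nets are column reduced versions of the completely random design of Pan (2024), traversed in Gray code order as in Antonov and Saleev (1979). The separation of large and small coefficients in the analysis of a median follows Pan (2025, Lemma 2). We combine medians by intersecting confidence intervals, as in Goldenshluger and Nemirovski (1997). Removing a bias through a series of random length is also a known idea (Rhee and Glynn 2015), but telescoping over doubling sample sizes calls for a rate faster than Monte Carlo, which square-integrability does not provide. The main new ingredient is the correction step analysed in Proposition 2.3.

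§2 describes the algorithm and states the main theorem. §3 gives lower bounds. §4 treats Markov chains, §5 compares our bound with those of other methods, and §6 concludes. The longer proofs are in the appendix. Results of Kahalé (2020) are numbered as in the arXiv version.

## 2 The generic algorithm

### 2.1 Preliminaries

We take $U$ uniform on $[0,1]^d$. Inputs in standard Borel spaces are covered by writing each one as a measurable function of a uniform variable. We identify $u_j$ with its sequence of binary digits $(u_{j,b})_{b\ge1}$, and write $\oplus$ for digitwise addition modulo 2. We assume $\operatorname{Var}(f(U))>0$ and denote the $L^2$ norm by $\|\cdot\|$. The letter $c$ denotes a positive constant that may change from line to line. It is absolute except in §4 and its proofs.

We use the cost model of Kahalé (2020). Let $t_i$ be the expected time needed to replace the first $i$ coordinates of a uniform point by independent uniform values and to update $f$, with $0=t_0<t_1<\dots<t_d$. Here the replacement is done by $\oplus$. A fresh evaluation costs $t_d$, and the bookkeeping for averages and medians is ignored. Fix $1=q_0\ge q_1\ge\dots\ge q_{d-1}>0$. For $\nu=(\nu_0,\dots,\nu_d)$ with $\nu_d=0$, set

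$$T=\sum_{i=0}^{d-1}q_i(t_{i+1}-t_i),\qquad R(q;t,\nu)=T\sum_{i=0}^{d-1}\frac{\nu_i-\nu_{i+1}}{q_i}.$$

Summation by parts shows that $R$ is increasing in $\nu$. By Kahalé (2020, Theorem 2.1 and Corollary 2.1), RDR gives an unbiased estimator with variance at most $\epsilon^2$ in expected time at most

$$t_d+R(q;t,\nu^*)\,\epsilon^{-2},\tag{2.1}$$

where $\nu_0^*=C(0)$ and $\nu_i^*=2C(i)$ for $i\ge1$.

For a finite set $k$ of digit positions $(j,b)$, let $\mathrm{wal}_k(u)=\prod_{(j,b)\in k}(-1)^{u_{j,b}}$. These Walsh functions form an orthonormal basis of $L^2$, and $\mathrm{wal}_k(u\oplus v)=\mathrm{wal}_k(u)\mathrm{wal}_k(v)$. Write $\hat h_k$ for the coefficients of a function $h$, and $a_k=\hat f_k$, so that $a_\emptyset=\mu$. For $k\neq\emptyset$, let $\ell(k)+1$ be the smallest coordinate $j$ occurring in $k$. Then

$$C(i)=\sum_{k\ne\emptyset,\ \ell(k)\ge i}a_k^2.\tag{2.2}$$

### 2.2 The algorithm description

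Given a real number $n>0$, let $m_i$ be the least nonnegative integer with $2^{m_i}\ge nq_i$. A *net of size $n$* is a random list $G=(g_1,\dots,g_{m_0})$ of points. Coordinate $i+1$ of $g_l$ is uniform if $l\le m_i$ and zero otherwise, and all these coordinates are independent. Define

$$Z(G,x)=2^{-m_0}\sum_{\omega\in\{0,1\}^{m_0}}f(x\oplus\omega_1g_1\oplus\dots\oplus\omega_{m_0}g_{m_0}),$$

and let $G^\perp$ be the set of $k$ such that $\mathrm{wal}_k(g_l)=1$ for all $l$.

**Proposition 2.1.** *For fixed $G$, the Walsh coefficients of $Z(G,\cdot)$ are $a_k\mathbf 1\{k\in G^\perp\}$. For $k\ne\emptyset$,*

$$\mathbb P(k\in G^\perp)\le\frac1{nq_{\ell(k)}}.$$

*If $x$ is uniform and independent of $G$, and $f(x)$ has just been calculated, then $Z(G,x)$ can be calculated in expected time at most $2nT$.*

*Proof.* Averaging over the net multiplies $\mathrm{wal}_k$ by $\prod_l(1+\mathrm{wal}_k(g_l))/2$, which is the indicator of $k\in G^\perp$. The values $\mathrm{wal}_k(g_l)$ are independent fair signs for $l\le m_{\ell(k)}$, which gives the probability bound. A Gray code visits all the points by adding one $g_l$ at a time, and uses $g_l$ exactly $2^{l-1}$ times. Its expected cost is

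$$\sum_i(t_{i+1}-t_i)\sum_{l\le m_i}2^{l-1}=\sum_i(t_{i+1}-t_i)(2^{m_i}-1)\le2nT.\qquad\square$$

The algorithm takes as parameters $q$, an accuracy $\epsilon>0$, and positive numbers $n_0,n_1,\dots$ with $\sum_j2^jn_j<\infty$. Let $J$ be the first index with $n_J\le1$. Set $y_j=2^{2^j}$, so that $y_{j+1}=y_j^2$. There are two subroutines.

A **pilot run** consists of the following steps.

1. Draw a uniform point and evaluate $f$ there.
2. For $j=0,\dots,J$, calculate $2^j$ averages $Z(G,x)$. Each uses a new independent net of size $n_j$, with $x$ the last point visited. Let $M_j$ be a median of these averages, and let $I_j=[M_j-y_{j+1}\epsilon,\ M_j+y_{j+1}\epsilon]$.
3. Return the midpoint of $I_j\cap\dots\cap I_J$, for the smallest $j$ that makes this set nonempty.

A **round** with centre $M$ and threshold $\theta>0$ returns a pair $(N,S)$ as follows.

1. Draw a net $G$ of size $n_0$. Let $W_s=Z(G,x_s)-M$ for $s\ge0$, where the $x_s$ are independent uniform points, drawn only when needed. Calculate $W_0$ and set $N=S=0$.
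2. For $s=1,2,\dots$:
   - (a) If $|W_0|\le s\theta$, add $W_0$ to $S$ and stop.
   - (b) Otherwise set $N=s$ and calculate $W_s$. If $|W_s|>s\theta$, stop. If not, subtract $W_s$ from $S$.

The **algorithm** first sets $M$ equal to the median of 41 independent pilot runs. It then performs rounds $r=0,1,\dots$ with centre $M$, threshold $\theta_r=2^r\epsilon$ and fresh randomness, until a round returns $N_r=0$. It outputs

$$\hat\mu=M+S_0+N_0S_1+N_0N_1S_2+\cdots.\tag{2.3}$$

Usually the first average is close to $M$, so that $N_0=0$ and $\hat\mu=Z(G,x_0)$. An outlier triggers further shifts of the same net. If these produce another outlier soon enough, both outliers are discarded and a new net takes over.

### 2.3 Performance analysis

For $\lambda>0$, let

$$\Psi(\lambda)=\sum_{k\ne\emptyset}\frac{\min(1,a_k^2/\lambda^2)}{q_{\ell(k)}}.$$

Set $\lambda_j=y_j\epsilon/2$, so that $\lambda_0=\epsilon$. We call the sequence $(n_j)$ *admissible* if

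$$n_j\ge2^{13}\,\Psi(\lambda_j)\quad\text{for all }j\ge0.\tag{2.4}$$

Proposition 2.2 below controls the centre $M$.

**Proposition 2.2.** *If $(n_j)$ is admissible, then $E(|M-\mu|^{10})\le c\,\epsilon^{10}$.*

Proposition 2.3 below is the key estimate. It shows that a Walsh coefficient, however large, makes a bounded contribution to the second moments of a round.

**Proposition 2.3.** *Fix $G$ and $M$. Let $h=Z(G,\cdot)-M$ and $K=\sum_k\min(1,\hat h_k^2/\theta^2)$, where the sum includes $k=\emptyset$. Then*

$$E(N)\le1,\qquad E|S|\le2E|W_0|,\qquad E(S)=(\mu-M)(1-E(N)),\tag{2.5}$$

$$E(N^2)\le200K,\qquad E(S^2)\le c\,\theta^2(1+K).\tag{2.6}$$

To state our main result, define the following analogue of (2.2):

$$H_\epsilon(i)=\sum_{k\ne\emptyset,\ \ell(k)\ge i}\ln\Big(1+\frac{a_k^2}{\epsilon^2}\Big),\qquad0\le i\le d.$$

**Theorem 2.1.** *Let $f(U)$ be square-integrable.*

*(i) For any parameters, the algorithm has finite expected running time, $\hat\mu$ is integrable, and $E(\hat\mu)=\mu$.*

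*(ii) If $(n_j)$ is admissible, then $\operatorname{Var}(\hat\mu)\le c\,\epsilon^2$ and the expected running time is at most $c\,(t_d+T\sum_j2^jn_j)$.*

*(iii) With equality in (2.4), the average of an absolute number of independent copies of $\hat\mu$ is unbiased, has variance at most $\epsilon^2$, and is calculated in expected time at most*

$$c\,\big(t_d+R(q;t,H_\epsilon)\big).\tag{2.7}$$

Since $\ln(1+x)\le x$, we have $H_\epsilon(i)\le C(i)\epsilon^{-2}$. Also, $\epsilon^2H_\epsilon(i)\to0$ as $\epsilon\to0$, by dominated convergence. This gives the comparison with (2.1).

**Corollary 2.1.** *For all $f$, $q$ and $\epsilon$, we have $R(q;t,H_\epsilon)\le R(q;t,\nu^*)\epsilon^{-2}$. For each $f$ and $q$, the ratio of the left side to the right side tends to $0$ with $\epsilon$.*

The bound (2.7) has the same form as (2.1), so it can be minimized over $q$ by the lower hull algorithm of Kahalé (2020, §3).

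### 2.4 Explicit parameters

RDR is tuned through one number, its iteration count. Proposition 2.4 below shows that one number suffices here too, at the price of squaring the logarithm. Let

$$n^*(\epsilon)=\sum_{k\ne\emptyset}\frac{\ln^2(1+|a_k|/\epsilon)}{q_{\ell(k)}}.$$

**Proposition 2.4.** *If $n\ge n^*(\epsilon)$, then $n_j=2^{17}4^{-j}n$ is admissible. Hence an unbiased estimator with variance at most $\epsilon^2$ is obtained in expected time at most $c\,(t_d+nT)$.*

*Proof.* By concavity and monotonicity of the logarithm, $\min(1,x/y)\le\ln(1+x)/\ln(1+y)$ for $x\ge0$ and $y>0$. As $\ln(1+y_j/2)\ge2^{j-1}\ln2$, it follows that $\Psi(\lambda_j)\le9\cdot4^{-j}n^*(\epsilon)$. Now apply Theorem 2.1(ii) and average independent copies. $\square$

We have $n^*(\epsilon)T\le R(q;t,\nu^*)\epsilon^{-2}$, so any iteration count certified by Kahalé's theorem is a valid choice of $n$. Moreover, $\ln(1+x)\le(2/p)x^{p/2}$ for $0<p\le2$. Thus, for each such $p$, the expected time can be made at most

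$$c\,\Big(t_d+p^{-2}\epsilon^{-p}\,T\sum_{k\ne\emptyset}\frac{|a_k|^p}{q_{\ell(k)}}\Big).$$

The case $p=2$ recovers (2.1) up to a constant.

## 3 Lower bounds

This section concerns arbitrary algorithms that access $f$ through its values. They may be randomized, adaptive and biased. If coordinate $i+1$ takes $L_i$ distinct values among the evaluated points, we charge only $\sum_iL_i(t_{i+1}-t_i)$. This is at most the total obtained by charging $t_i$ for each update of the first $i$ coordinates.

Theorem 3.1 below shows that an improvement in the order of (2.1) must use more information than the $C(i)$'s. Kahalé (2020, Theorem 5.1) proves a lower bound of this kind for his deterministic redrawing schemes.

**Theorem 3.1.** *Let $\nu_0,\dots,\nu_{d-1}>0$ and $\nu_d=0$. Suppose that an algorithm has mean square error at most $\epsilon^2$ for all $f$ with $C(i)\le\nu_i$, $0\le i\le d$. Then its worst-case expected charge on this class is at least*

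$$\max\Big(t_d,\ \frac{\min_qR(q;t,\nu)}{256\,\epsilon^2}\Big).$$

By Proposition 2.4, our algorithm attains this order on the larger class obtained by replacing $a_k^2$ with $\epsilon^2\ln^2(1+|a_k|/\epsilon)$ in (2.2). The next result shows that the logarithm in Theorem 2.1 cannot be replaced by a function of smaller order.

**Proposition 3.1.** *Let $d=1$ and $a\ge4\epsilon$. Suppose that an algorithm has mean square error at most $\epsilon^2$ for the constant function $a$ and for every $a\,\mathrm{wal}_k$, $k\neq\emptyset$. Then, on the constant function, it makes at least $\frac12\log_2(a/\epsilon)-1$ evaluations in expectation.*

All these functions satisfy $\Psi(\lambda)\le\min(1,a^2/\lambda^2)$. By Theorem 2.1(ii) and inequality (C.1) in the appendix, a single choice of parameters handles them with $O(\ln(a/\epsilon))$ evaluations in expectation.

## 4 Applications to Markov chains

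Let $X_0,\dots,X_d$ be a Markov chain with deterministic initial state. As in Kahalé (2020), we reverse time and let $U_j$ drive the step from $X_{d-j}$ to $X_{d-j+1}$. A function of $X_d$ is then of the form $f(U)$. We assume that each step takes bounded expected time, so that $t_i\le ci$. We choose $q_i=(i+1)^{-2}$, which gives $T\le c$.

In this section $\epsilon\le1/2$, and constants may depend on the model but not on $d$ or $\epsilon$. "Running time" means the expected time of our unbiased estimator with variance at most $\epsilon^2$.

Say that a function has *depth $b$* if its value is determined by reading at most $b$ digits of $U$, chosen adaptively. Proposition 4.1 below converts approximation by such functions into a gain over $\epsilon^{-2}$.

**Proposition 4.1.** *Let $0<\rho\le1$. Assume that $C(i)\le ce^{-i/c}$ for all $i$ and that, for each integer $b\ge0$, some function $\tilde f$ of depth $b$ satisfies $\|f-\tilde f\|\le c\exp(-b^\rho/c)$. Then, for some constant $c'>0$, the running time is*

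$$O\big(d+\epsilon^{-2}\exp(-c'\ln^\rho(1/\epsilon))\big).$$

The first two models below are taken from Kahalé (2020), who obtains $O(d+\epsilon^{-2})$ for both.

### 4.1 GARCH volatility model

Let $X_{i+1}=w+(\alpha Y_i^2+\beta)X_i$, where $w,\alpha,\beta>0$, $\alpha+\beta<1$, $X_0\ge0$ and $d\ge2$. The $Y_i$ are independent standard Gaussian variables generated by inversion.

**Proposition 4.2.** *For the estimation of $\mathbb P(X_d>z)$, the running time is $O\big(d+\epsilon^{-2}\exp(-c'\sqrt{\ln(1/\epsilon)})\big)$ for some $c'>0$.*

The second term thus improves by more than any power of $\ln(1/\epsilon)$, although $f$ is discontinuous.

### 4.2 $G_t/D/1$ queue

Let $X_0=0$ and $X_{i+1}=(X_i+A_{i+1}-1)^+$. The arrival counts $A_i$ are independent nonnegative integers generated by inversion, and their laws may vary with time. We make the same assumption as Kahalé (2020, Proposition 4.3): there are constants $\gamma>0$ and $\kappa<1$ such that $E(e^{\gamma(A_i-1)})\le\kappa$ for all $i$.

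**Proposition 4.3.** *For the estimation of $E(X_d)$, the running time is $O(d+\epsilon^{-p})$, where $p<2$ depends only on $\gamma$ and $\kappa$.*

### 4.3 An autoregressive model

Let $X_0=0$ and $X_{i+1}=\kappa X_i+2U_{d-i}-1$, with $0<\kappa<1$. Let $\varphi(x)=\sum_r\varphi_rx^r$ be a real power series with infinite radius of convergence.

**Proposition 4.4.** *For the estimation of $E(\varphi(X_d))$, the running time is $O(d+\epsilon^{-p})$ for every $p>0$.*

## 5 Comparison with multilevel and Quasi-Monte Carlo algorithms

When $t_i=O(i)$, the multilevel estimator of Kahalé (2021) runs in $O(d+\ln(d)\,d_t\operatorname{Var}(f(U))\epsilon^{-2})$ time, where $d_t$ is the truncation dimension. If $j(k)$ is the largest coordinate occurring in $k$, then $d_t\operatorname{Var}(f(U))=\sum_{k\neq\emptyset}j(k)a_k^2$. With $q_i=1/(i+1)$ and $d\ge2$, the bound (2.7) becomes

$$O\Big(d+\ln(d)\sum_{k\ne\emptyset}(\ell(k)+1)\ln(1+a_k^2/\epsilon^2)\Big).$$

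Since $\ell(k)+1\le j(k)$, this improves that bound term by term.

The median QMC rules cited in §1 cost about $nt_d$ for $n$ points, whereas a net of size $n$ costs at most $t_d+2nT$ here, and our final estimator has no bias. Goda, Liu and Tempone (2026) avoid medians by choosing, from a batch of random nets, the one with the best worst-case error bound over a function class. Our rounds test a net on $f$ itself. For weighted spaces of smooth functions, specialized multilevel QMC rules (Baldeaux and Gnewuch 2014) can have better exponents than (2.7), and we do not claim to improve on those.

## 6 Conclusion

The dimension reduction bound of Kahalé (2020) remains valid, for an unbiased estimator and every square-integrable function, when $a_k^2/\epsilon^2$ is replaced by $\ln(1+a_k^2/\epsilon^2)$. This gives rates faster than Monte Carlo for his volatility and $G_t/D/1$ examples, while the dimension still enters additively.

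The improvement concerns orders of magnitude. Our absolute constants are large, and we have not tested the algorithm numerically. Just as RDR needs bounds on the $C(i)$'s to certify its accuracy, our algorithm needs a bound on $\Psi$ or on $n^*(\epsilon)$. We do not know whether (2.7) can be attained from a bound on $H_\epsilon$ alone.

## Appendix A. Proof of Proposition 2.2

Consider one pilot run, with output $M'$. The starting point of each average is the initial uniform point shifted by a function of the nets. It is therefore uniform and independent of all the nets.

Fix $j\le J$ and set $\delta=2^{-13}$. Call $k\ne\emptyset$ *large* if $|a_k|>\lambda_j$, and call a net $G$ of size $n_j$ *bad* if $G^\perp$ contains a large $k$. By Proposition 2.1 and (2.4), a net is bad with probability at most $\delta$. The $2^j$ nets are independent, so the probability that at least a quarter of them are bad is at most

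$$2^{2^j}\delta^{2^j/4}\le4^{-2^j}=1/y_{j+1}.$$

Let $Z'$ be the average, over the same points as $Z(G,x)$, of $f-\mu-\sum_{k\text{ large}}a_k\mathrm{wal}_k$. If $G$ is not bad, then $Z(G,x)-\mu=Z'$. By Proposition 2.1 and (2.4), $E(Z'^2)\le\delta\lambda_j^2$, and so

$$\mathbb P(|Z'|>y_{j+1}\epsilon)\le\frac{\delta}{4y_{j+1}}.$$

By Markov's inequality, which needs no independence, this event occurs for at least a quarter of the averages with probability at most $\delta/y_{j+1}$.

If $\mu\notin I_j$, at least half of the averages are farther than $y_{j+1}\epsilon$ from $\mu$. Hence $\mathbb P(\mu\notin I_j)\le2/y_{j+1}$. If $\mu\in I_j\cap\dots\cap I_J$, then $M'\in I_j$. A union bound gives

$$\mathbb P(|M'-\mu|>2y_{j+1}\epsilon)\le\sum_{i\ge j}\frac2{y_{i+1}}\le\frac4{y_{j+1}}.\tag{A.1}$$

The bound $4/y_{j+1}$ also holds for $j>J$. Indeed, $n_J\le1$ implies $\Psi(\lambda_J)<1$. As $q_i\le1$, we get $|a_k|<\lambda_J$ for all $k\neq\emptyset$, and $\operatorname{Var}(f(U))\le\lambda_J^2$. A net of size $n_J$ is an empty list, so $M_J$ is the value of $f$ at a uniform point. Since $M'\in I_J$, the event in (A.1) implies $|M_J-\mu|>y_{j+1}\epsilon$. By Chebyshev's inequality, this has probability at most $1/y_{j+1}$.

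For $x\ge4$, choose $j$ with $y_{j+1}\le x<y_{j+1}^2$. Then $\mathbb P(|M'-\mu|>2x\epsilon)\le4x^{-1/2}$. The median of 41 independent runs therefore satisfies

$$\mathbb P(|M-\mu|>2x\epsilon)\le2^{41}(4x^{-1/2})^{21}.$$

As $21/2>10$, integration completes the proof. $\square$

## Appendix B. Proof of Proposition 2.3

By scaling, assume $\theta=1$. The $W_s$ are independent copies of $W=h(U)$, whose mean is $\mu-M$. For integers $s\ge1$, let $\pi_s=\mathbb P(|W|>s)$ and $P_s=\pi_1+\dots+\pi_s$. Integrating the tail gives

$$E(\min(|W|,s))\le1+P_s.\tag{B.1}$$

We first prove the following lemma.

**Lemma B.1.** *We have $Q:=\sum_{s\ge1}s\,\pi_se^{-P_s/2}\le36K$.*

*Proof.* Write $h=h_1+h_2$, where $h_1$ collects the Walsh terms with $|\hat h_k|>1$. Then $h_1$ has at most $K$ terms and $\|h_2\|^2\le K$. Let $L$ be the sum of the absolute values of the coefficients of $h_1$. Thus $|h_1|\le L$ and, by the Cauchy–Schwarz inequality, $L^2\le K\|h_1\|^2$.

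If $s\ge2L$, then $\pi_s\le\mathbb P(2|h_2|>s)$. Since $\sum_{1\le s<x}s\le x^2$ for $x\geq0$, these indices contribute at most $4\|h_2\|^2\le4K$ to $Q$.

Now let $1\le s<2L$ and set $v=\|h_1\|/L$, so that $v^2\ge1/K$. We have

$$\min(|h|,s)\ge\min(|h_1|,s)-|h_2|\ge\frac{s|h_1|}{2L}-|h_2|.$$

Multiply by $|h_1|/L\in[0,1]$, take expectations and use (B.1):

$$1+P_s\ge\frac{sv^2}2-v\|h_2\|\ge\frac{sv^2}4-\frac{\|h_2\|^2}s\ge\frac s{4K}-\frac Ks.$$

If $s\ge K$, this implies $s\le4K(2+P_s)$. The latter inequality is trivial if $s<K$. The function $(2+x)e^{-x/2}$ is decreasing on $[0,\infty)$, so the indices $s<2L$ contribute at most

$$4K\sum_s\pi_s(2+P_s)e^{-P_s/2}\le4K\int_0^\infty(2+x)e^{-x/2}\,dx=32K.\qquad\square$$

We now prove (2.5). Define

$$\mathcal E_s=\{|W_0|>s\}\cap\{|W_u|\le u\text{ for }1\le u<s\},\qquad\mathcal F_s=\mathcal E_s\cap\{|W_s|>s\}.$$

Then $\mathcal E_s=\{N\ge s\}$, and $\mathcal F_s$ is the event that the round stops in case (b) at step $s$. We have $\mathbb P(\mathcal E_s)=\pi_s\prod_{u<s}(1-\pi_u)$. These probabilities telescope, so $E(N)\le1$.

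In both stopping cases,

$$S=W_0-\sum_{s\ge1}\mathbf 1_{\mathcal E_s}W_s-\sum_{s\ge1}\mathbf 1_{\mathcal F_s}(W_0-W_s).\tag{B.2}$$

As $\mathcal E_s$ is independent of $W_s$, we have $\sum_sE(\mathbf 1_{\mathcal E_s}|W_s|)=E(N)E|W|$. The $\mathcal F_s$ are disjoint and $\mathcal F_s\subseteq\mathcal E_s$, so both series in (B.2) converge absolutely in $L^1$. The first has mean $E(N)E(W)$. Each term of the second has mean zero, because exchanging $W_0$ and $W_s$ preserves $\mathcal F_s$. This gives the formula for $E(S)$. Finally, $|S|\le|W_0|+\sum_s\mathbf 1_{\mathcal E_s}|W_s|$, so $E|S|\le2E|W|$.

We turn to (2.6). Since $\mathbb P(\mathcal E_s)\le\pi_se^{1-P_s}$,

$$E(N^2)=\sum_s(2s-1)\mathbb P(\mathcal E_s)\le2eQ\le200K.$$

Let $V_s=\mathbf 1_{\mathcal E_s}|W_s|\mathbf 1\{|W_s|\le s\}$. Then $|S|\le N+1+\sum_sV_s$. By independence and (B.1),

$$E(V_s^2)\le s\,\pi_se^{1-P_s}(1+P_s).$$

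For $u<s$, we have $\mathcal E_s\subseteq\mathcal E_u$, and the same argument gives

$$E(V_uV_s)\le\pi_s(1+P_s)^2\prod_{l<s,\ l\ne u}(1-\pi_l)\le\pi_se^{2-P_s}(1+P_s)^2.$$

As $(1+x)^2e^{-x/2}\le4$ for $x\ge0$,

$$E\Big(\big(\sum_sV_s\big)^2\Big)\le3e^2\sum_ss\,\pi_se^{-P_s}(1+P_s)^2\le12e^2Q.$$

Together with Lemma B.1 and the bound on $E(N^2)$, this gives $E(S^2)\le c(1+K)$. $\square$

## Appendix C. Proof of Theorem 2.1

Define $(N_r,S_r)$ for all $r\ge0$, whether or not round $r$ is performed. Given $M$, these pairs are independent. Write $E_M$ for expectation given $M$, and let $\Delta=\mu-M$.

Within a round, the decision to calculate $W_s$ is taken before $x_s$ is drawn. By (2.5), the expected number of averages is at most 2 for every $G$ and $M$. By Proposition 2.1, a round thus has expected cost at most $2(t_d+2n_0T)$, given everything that precedes it. The pilot runs have expected cost at most $41(t_d+2T\sum_j2^jn_j)$.

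*Proof of (i).* Each pilot output lies within $y_{J+1}\epsilon$ of the value of $f$ at a uniform point, so $M$ is square-integrable. Let $B=|\Delta|+\sqrt{C(0)}$ and $e_r=E_M(N_r)$. In every round $E_M|W_0|\le B$ and $N_r\le|W_0|/\theta_r$. Hence $e_r\le\min(1,B/\theta_r)$.

At most $2B/\epsilon$ indices $r$ satisfy $\theta_r<2B$, and $e_r\le1/2$ for the others. Therefore

$$\sum_{r\ge0}e_0\cdots e_{r-1}\le2+2B/\epsilon.$$

This sum bounds the conditional expected number of rounds, so the expected running time is finite. By (2.5),

$$\sum_rE_M|N_0\cdots N_{r-1}S_r|\le2B(2+2B/\epsilon),$$

and the right side is integrable. We may thus take expectations term by term in (2.3):

$$E_M(\hat\mu)=M+\Delta\sum_{r\ge0}e_0\cdots e_{r-1}(1-e_r)=M+\Delta=\mu.$$

*Proof of (ii).* Let $K_r$ be the value of $K$ in round $r$. Since $\theta_r\ge\lambda_0$, Proposition 2.1 and (2.4) give

$$E_M(K_r)\le\min(1,\Delta^2/\theta_r^2)+\Psi(\theta_r)/n_0\le\min(1,\Delta^2/\theta_r^2)+2^{-13}.$$

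Let $r_0$ be the least $r\ge0$ with $\theta_r\ge2^7|\Delta|$, so that $2^{r_0}\le1+2^8|\Delta|/\epsilon$. By (2.6), we have $E_M(S_r^2)\le c\,4^r\epsilon^2$ and $E_M(N_r^2)\le256$ for all $r$, while $E_M(N_r^2)\le1/16$ for $r\ge r_0$. By Minkowski's inequality and independence,

$$\sqrt{E_M((\hat\mu-M)^2)}\le c\,\epsilon\sum_{r\ge0}\prod_{u<r}2\sqrt{E_M(N_u^2)}\le c\,\epsilon\,32^{r_0}\le c\,\epsilon\,(1+|\Delta|/\epsilon)^5.$$

Here each factor in the product is at most 32 for $u<r_0$, and at most $1/2$ afterwards. Squaring and applying Proposition 2.2 yields $\|\hat\mu-\mu\|\le\|\hat\mu-M\|+\|\Delta\|\le c\,\epsilon$.

For $r\ge r_0$, the conditional probability of $N_r\ge1$ is at most $1/16$. The expected number of rounds is thus at most $E(r_0)+2$, which is bounded by an absolute constant by Proposition 2.2. The time bound follows.

*Proof of (iii).* Let $s_j=y_j/2$, so that $s_0=1$ and $\ln(s_j/s_{j-1})=2^{j-1}\ln2$. For $x\ge0$,

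$$\begin{aligned}\sum_{j\ge0}2^j\min(1,x^2/s_j^2)&\le\min(1,x^2)+\frac2{\ln2}\int_1^\infty\min(1,x^2/s^2)\frac{ds}s\\&\le\frac{\ln(1+x^2)}{\ln2}+\frac2{\ln2}\int_1^\infty\frac{2x^2\,ds}{s(x^2+s^2)}=\frac{3\ln(1+x^2)}{\ln2}.\end{aligned}\tag{C.1}$$

Take $x=|a_k|/\epsilon$, divide by $q_{\ell(k)}$ and sum over $k\neq\emptyset$. This gives $T\sum_j2^j\Psi(\lambda_j)\le5R(q;t,H_\epsilon)$. Parts (i) and (ii) now imply (2.7). $\square$

## Appendix D. Proofs of Theorem 3.1 and Proposition 3.1

We first prove Theorem 3.1, using random signs in the manner of Bakhvalov (1959). The class contains all constants, so the algorithm must make at least one evaluation almost surely. Its charge is therefore at least $t_d$.

Let $(t_i,\nu_i')$, $0\le i\le d$, be the lower convex hull of the points $(t_i,\nu_i)$. Set $v_i=\nu_i'-\nu_{i+1}'>0$ and $\tau_i=t_{i+1}-t_i$. By Kahalé (2020, Theorem 3.1),

$$R^*:=\min_qR(q;t,\nu)=\Big(\sum_i\sqrt{v_i\tau_i}\Big)^2.$$

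Let $\delta_i=8\epsilon\sqrt{\tau_i/R^*}$. If some $\delta_i>1/2$, then $R^*/(256\epsilon^2)<\tau_i\le t_d$ and we are done. Assume that $\delta_i\le1/2$ for all $i$.

Divide $[0,1]$ into $B\ge\nu_0\epsilon^{-2}$ equal dyadic cells. Let $\xi_i$ be a function that equals a random sign on each cell. Under $\mathbb P_\pm$, all signs are independent and those of $\xi_i$ have mean $\pm\delta_i$. Set $f(u)=\sum_i\sqrt{v_i}\,\xi_i(u_{i+1})$. Every realization satisfies $C(i)\le\sum_{l\ge i}v_l\le\nu_i$.

Under $\mathbb P_\pm$, the integral of $f$ has mean $\pm8\epsilon$ and variance at most $\nu_0/B\le\epsilon^2$. The output is thus within $2\epsilon$ of $\pm8\epsilon$ in $L^2$, and its sign identifies the law with error probability at most $1/16$.

Let the transcript consist of the algorithm's internal randomness and the signs of all the cells it visits. The two laws of the transcript have total variation distance at least $7/8$. By Pinsker's inequality, their relative entropy is at least 1. On the other hand, each newly revealed sign of $\xi_i$ contributes

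$$\delta_i\ln\frac{1+\delta_i}{1-\delta_i}\le4\delta_i^2,$$

and at most $L_i$ of these signs are revealed. The chain rule gives

$$1\le\sum_i4\delta_i^2E_+(L_i)=\frac{256\epsilon^2}{R^*}E_+\Big(\sum_iL_i\tau_i\Big).\qquad\square$$

We now prove Proposition 3.1. Let $\bar m$ be the expected number of evaluations on the constant function, which we may assume finite, and let $m=\lfloor4\bar m\rfloor$. With probability at least $1/2$, the algorithm makes at most $m$ evaluations and outputs at least $a-2\epsilon\ge a/2$.

On this event, consider the subsets $k$ of the first $m+1$ digit positions. Requiring $\mathrm{wal}_k=1$ at all evaluated points imposes at most $m$ linear equations over $\mathbb F_2$, so there is a nonempty solution $k$. For this $k$, the algorithm behaves on $a\,\mathrm{wal}_k$ exactly as on the constant function.

Hence, for some fixed $k\neq\emptyset$, the output on $a\,\mathrm{wal}_k$ is at least $a/2$ with probability at least $2^{-m-2}$. As this function has integral zero, $\epsilon^2\ge2^{-m-4}a^2$. Thus $4\bar m\ge2\log_2(a/\epsilon)-4$. $\square$

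## Appendix E. Proofs of Propositions 4.1–4.4

By (2.2), $C(i)\le\|f-\tilde f\|^2$ whenever $\tilde f$ depends only on the first $i$ coordinates. We also use the following lemma.

**Lemma E.1.** *Assume that $C(i)\le ce^{-i/c}$ for all $i$, and fix $0<p\le1$. For any square-integrable $h$,*

$$n^*(\epsilon)\le c+c\ln^2(1/\epsilon)\Big(\epsilon^{-2}\|f-h\|^2+\epsilon^{-p}\sum_{k\ne\emptyset}|\hat h_k|^p\Big).$$

*Proof.* The terms with $\ell(k)\ge I$ contribute at most $\epsilon^{-2}\sum_{i\ge I}(i+1)^2C(i)$. This is bounded by a constant for a suitable integer $I=O(\ln(1/\epsilon))$. For the other terms, $1/q_{\ell(k)}\le I^2$ and

$$\ln(1+|a_k|/\epsilon)\le|a_k-\hat h_k|/\epsilon+(2/p)(|\hat h_k|/\epsilon)^{p/2}.$$

Square and sum over $k$. $\square$

*Proof of Proposition 4.1.* A function $\tilde f$ of depth $b$ is constant on the cells of a finite partition, each of which is defined by fixing at most $b$ digits. Each cell has measure at least $2^{-b}$, and the absolute values of the Walsh coefficients of its indicator sum to 1. The absolute values of the coefficients of $\tilde f-\mu$ therefore sum to at most $2^bE|\tilde f-\mu|\le c\,2^b$.

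Take $b=\lfloor\frac12\log_2(1/\epsilon)\rfloor$ and apply Lemma E.1 with $h=\tilde f$ and $p=1$:

$$n^*(\epsilon)\le c\ln^2(1/\epsilon)\big(\epsilon^{-2}\exp(-\ln^\rho(1/\epsilon)/c)+\epsilon^{-3/2}\big).$$

For small enough $c'>0$, this is $O(\epsilon^{-2}\exp(-c'\ln^\rho(1/\epsilon)))$. Proposition 2.4 completes the proof. $\square$

*Proof of Proposition 4.2.* Let $\zeta(u)=\Phi^{-1}(u)^2$, where $\Phi$ is the standard Gaussian distribution function. Set $\Gamma_j=\alpha\zeta(U_j)+\beta$ and $\kappa=\alpha+\beta=E(\Gamma_j)$. Then

$$X_d=w\sum_{l=0}^{d-1}\Gamma_1\cdots\Gamma_l+X_0\Gamma_1\cdots\Gamma_d.$$

Fix $s\ge1$. Let $U'$ share with $U$ the first $s$ digits of each coordinate $j\le\min(s,d)$, the other digits being redrawn independently. Primes denote quantities calculated from $U'$.

The function $\zeta$ is monotone on each half of $(0,1)$, and $\zeta(u)\le2\ln(1/\min(u,1-u))$. For $j\le s$, the two extreme dyadic intervals of length $2^{-s}$ contribute $O(s2^{-s})$ to $E|\Gamma_j-\Gamma_j'|$. So do the remaining intervals, since the oscillations of $\zeta$ on them sum to $O(s)$. By independence across $j$,

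$$E|\Gamma_1\cdots\Gamma_l-\Gamma_1'\cdots\Gamma_l'|\le\begin{cases}c\,l\kappa^{l-1}s2^{-s},&l\le s,\\2\kappa^l,&l>s.\end{cases}$$

Thus $E|X_d-X_d'|\le ce^{-s/c}$.

Next, $X_d=w+\Gamma_1X_{d-1}$, where $X_{d-1}\ge w$ is independent of $\Gamma_1$. A squared standard Gaussian lies in an interval of length $x$ with probability at most $\sqrt x$. Hence $\mathbb P(|X_d-z|\le\eta)\le c\sqrt\eta$ for $\eta>0$. For $f(U)=\mathbf 1\{X_d>z\}$, it follows that

$$\mathbb P(f(U)\ne f(U'))\le\inf_{\eta>0}\big(c\sqrt\eta+E|X_d-X_d'|/\eta\big)\le ce^{-s/c}.$$

Let $\tilde f$ be the conditional expectation of $f(U)$ given the shared digits. Then $\|f-\tilde f\|^2=\frac12\mathbb P(f(U)\ne f(U'))$. The function $\tilde f$ has depth $s^2$ and depends only on the first $s$ coordinates. Both assumptions of Proposition 4.1 thus hold with $\rho=1/2$. $\square$

*Proof of Proposition 4.3.* Let $\Sigma_l=\sum_{j=1}^l(A_{d+1-j}-1)$ and $f_i=\max_{0\le l\le i}\Sigma_l$. The Lindley recursion gives $f=f_d$. Since $(x^+)^r\le r!\gamma^{-r}e^{\gamma x}$, we have $E((\Sigma_l^+)^r)\le r!\gamma^{-r}\kappa^l$. Hence

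$$\|f-f_i\|^2\le\sum_{l>i}E((\Sigma_l^+)^2)\le c\,\kappa^i,\qquad E(f^4)\le c.$$

In particular, $C(i)\le c\,\kappa^i$.

Let $F$ be the distribution function of $A_{d+1-j}$, and let $D_j$ be the number of leading digits of $U_j$ needed to determine this variable almost surely. If $D_j>b$, the dyadic interval of length $2^{-b}$ containing $U_j$ has one of the points $F(0),F(1),\dots$ in its interior. At most $b+1$ such intervals have one of $F(0),\dots,F(b)$ in their interior, and the others lie in $[F(b),1]$. Thus

$$\mathbb P(D_j>b)\le(b+1)2^{-b}+e^{-\gamma b}.$$

There are therefore $\eta,c_0>0$, depending only on $\gamma$, with $E(e^{\eta D_j})\le e^{c_0}$.

Given $b$, let $i=\min(d,\lfloor\eta b/(2c_0)\rfloor)$. By independence, $\mathbb P(D_1+\dots+D_i>b)\le e^{-\eta b/2}$. Up to a null set, $\tilde f=f_i\mathbf 1\{D_1+\dots+D_i\le b\}$ has depth $b$. As $0\le f_i\le f$, the Cauchy–Schwarz inequality gives $\|f_i-\tilde f\|^2\le ce^{-\eta b/4}$. Since $f_i=f$ when $i=d$, we obtain $\|f-\tilde f\|\le ce^{-b/c}$ in all cases. Now apply Proposition 4.1 with $\rho=1$. $\square$

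*Proof of Proposition 4.4.* Let $0<p\le1$ and $|h|_p=\sum_k|\hat h_k|^p$. This functional is subadditive. It is also submultiplicative, because a product of Walsh functions is a Walsh function. As

$$X_d=-\sum_{j=1}^d\sum_{b\ge1}\kappa^{j-1}2^{-b}(-1)^{U_{j,b}},$$

we have $|X_d|_p\le B:=(1-\kappa^p)^{-1}(2^p-1)^{-1}$. Hence $|f|_p\le\sum_r|\varphi_r|^pB^r$, which is finite and independent of $d$.

The function $\varphi$ is Lipschitz on $[-1/(1-\kappa),1/(1-\kappa)]$, so $C(i)\le c\,\kappa^{2i}$. Lemma E.1 with $h=f$ gives $n^*(\epsilon)=O(\epsilon^{-p}\ln^2(1/\epsilon))$. Since $p$ is arbitrary, the result follows from Proposition 2.4. $\square$
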